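# SADDLE-FUNCTIONS, MONOTONE OPERATORS AND DIFFERENCES OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Rockafellar showed that closed convex-concave functions correspond to convex functions by partial conjugation. We determine how nearly they reduce to convex functions in their original variables. A finite saddle-function need not be locally a difference of convex functions. However, a function on an open convex subset of $R^n$ is a finite saddle-function composed with an affine map if and only if it is continuous and its third differences are controlled by a convex function. Moreover, in each fixed dimension, a Lipschitz saddle-function can be approximated within $\varepsilon$ on the unit ball by a difference of convex functions with Lipschitz constants $O(\log(1/\varepsilon))$, and this order is exact. Both results rest on a theorem about general monotone operators: every monotone operator on $R^n$ with values in the unit ball is dominated by the subdifferential of a convex function with Lipschitz constant $n$. The constant $n$ is the best possible.

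---

According to Theorem 1 of [14], every closed saddle-function is equivalent to one of the form
$$K(x,y)=\inf_v\{F(x,v)-\langle y,v\rangle\},$$
where $F$ is closed and convex. Thus $K$ is the optimal value of a convex program in which $x$ perturbs the constraints and $y$ perturbs the costs. The value is convex in $x$ and concave in $y$. If the same parameters move $x$ and $y$ together, the correspondence gives no direct description of the value, because it exchanges points with slopes.

One might hope that every finite saddle-function is *d.c.*, that is, a difference of two finite convex functions [11], [18]. We shall see that this is false, and shall find the statement that replaces it. A continuous function is d.c. exactly when its second differences along segments are controlled by the change in slope of some convex function. (The definition is in § 2.) Theorem 3 says that the same condition on *third* differences characterizes the restrictions of finite saddle-functions to affine subspaces. Theorems 4 and 5 show that the cost of passing from third differences to second differences is a logarithm.

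The difficulty is to produce the convex function. A saddle-function supplies a monotone operator [13], [16], but this operator is seldom a subdifferential. We prove in Theorem 1 that, for any monotone operator $T$ on $R^n$ with values of norm at most $r$, there is a convex function $\varphi$ with Lipschitz constant $nr$ such that
$$\nabla\varphi-T\quad\text{is monotone.}$$
Theorem 2 shows that the factor $n$ cannot be lowered. Asplund's decomposition [3] extracts a subdifferential from a monotone operator. Here we go in the other direction and complete a monotone operator to a subdifferential.

Theorem 1 has consequences beyond saddle-functions. A locally Lipschitz function whose gradient is a difference of two monotone maps is d.c., with no assumption of cyclic monotonicity. Also, the singular sets of any monotone operator in $R^n$ lie in the corresponding singular sets of a convex function. By Zajíček's theorem [20], they can therefore be covered by countably many d.c. surfaces. Coverings by Lipschitz surfaces were given in [19] and [1], and Veselý [17] obtained a refinement of these. We know of no earlier proof of Theorems 1–5, or of these two consequences in arbitrary dimension.

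All spaces in this paper are finite-dimensional and Euclidean. The main results concern saddle-functions on open sets where they are finite.

## 2. Domination and control.

Throughout, $\Omega$ is a nonempty open convex subset of $R^n$, and $B_r$ is the open ball of radius $r$ about the origin. A *saddle-function* is convex in its first argument and concave in its second. A finite saddle-function on a product of open convex sets is locally Lipschitz [15, Theorem 35.1].

A multivalued map $T$ is *monotone* if $\langle u'-u,x'-x\rangle\ge0$ whenever $u\in T(x)$ and $u'\in T(x')$. We call $T$ a monotone operator *on* $\Omega$ if, in addition, $T(x)$ is nonempty for all $x\in\Omega$. Given a line $s\mapsto x+sh$, choose $u_s\in T(x+sh)$ and put $\tau(s)=\langle u_s,h\rangle$. The function $\tau$ is nondecreasing, and its values at its points of continuity do not depend on the choices made.

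We say that a finite convex function $\varphi$ *dominates* $T$ on $\Omega$ if, for every line,
$$s\mapsto \varphi(x+sh)-\int_0^s\tau(\sigma)\,d\sigma\quad\text{is convex}\tag{2.1}$$
on the interval where $x+sh\in\Omega$. This implies
$$\langle u'-u,h\rangle\le\varphi'(x+sh;h)+\varphi'(x;-h)\quad\text{for } s\ge0,\ u\in T(x),\ u'\in T(x+sh).\tag{2.2}$$
Indeed, put $p(s)=\varphi(x+sh)$. For almost all $s_1<0$ and $s_2>s$, the left side is at most $\tau(s_2)-\tau(s_1)\le p'(s_2)-p'(s_1)$. Now let $s_1\uparrow0$ and $s_2\downarrow s$. In particular, on the set where $\varphi$ is differentiable, $T$ is single-valued and $\nabla\varphi-T$ is monotone.

For a finite convex function $\varphi$, write
$$V_\varphi(x,y)=-\varphi'(x;y-x)-\varphi'(y;x-y).$$
If $\varphi$ is differentiable, this is $\langle\nabla\varphi(y)-\nabla\varphi(x),y-x\rangle$. In general, if $\mu$ is the second derivative of $s\mapsto\varphi(x+sh)$, regarded as a measure, then
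$$V_\varphi(x+sh,x+s'h)=(s'-s)\,\mu((s,s'))\qquad(s<s').\tag{2.3}$$

Let $\Delta_hf(x)=f(x+h)-f(x)$. We say that $\varphi$ *controls the $k$th differences* of $f$ on $\Omega$ if
$$|\Delta_h^kf(x)|\le V_\varphi(x,x+kh)\quad\text{whenever } x,\ x+kh\in\Omega.\tag{2.4}$$
This inequality is preserved, on the appropriate smaller set, when $f$ and $\varphi$ are convolved with the same nonnegative mollifier.

A continuous $f$ is d.c. if and only if its second differences are controlled by some convex function. For if $f=g_1-g_2$, one can take $\varphi=g_1+g_2$. Conversely, mollifying (2.4) with $k=2$ and letting $h\to0$ shows that $f+4\varphi$ is convex.

## 3. Domination of monotone operators.

The dominating function will be the conjugate of the solution of an elliptic equation. The use of contact points is modeled on the Alexandrov–Bakelman–Pucci method, as in [4], and on the treatment of convex envelopes in [2]. When the given operator is a gradient, the equation is, after conjugation and apart from a regularizing term, a real form of Donaldson's $J$-equation [7]. What matters here is that its divergence structure survives for operators that are not gradients.

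**LEMMA 1.** *Let $t:R^n\to R^n$ be smooth and monotone, with bounded derivative and with $|t|\le r$. Let $R>nr$, and let $U$ be an open ball. Then some convex function on $R^n$ with Lipschitz constant $R$ dominates $t$ on $U$.*

*Proof.* For $\alpha>0$ put $A(p)=t(p)+\alpha p$, and consider the problem
$$\operatorname{div}A(\nabla\psi)=1\ \text{ in } B_R,\qquad \psi=0\ \text{ on }\partial B_R.\tag{3.1}$$
Since $A$ is Lipschitz and strongly monotone, the Minty–Browder theorem gives a weak solution $\psi\in H^1_0(B_R)$.

The regularity we need follows from the linear theory in [9, Chapters 6 and 8]. We have $A(p)-A(0)=M(p)p$, where $M(p)=\int_0^1DA(sp)\,ds$ is bounded and uniformly elliptic. Hence $\psi$ is continuous up to the boundary, and $\psi\le0$ by the maximum principle. Difference quotients show that each first derivative $w$ of $\psi$ is a local weak solution of $\operatorname{div}(DA(\nabla\psi)\nabla w)=0$. The De Giorgi–Nash theorem and the Schauder estimates then make $\psi$ smooth in $B_R$.

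The ratio of the volume of $B_R$ to its surface area is $R/n>r$. We can therefore fix a nonnegative $\eta\in C_c^\infty(B_R)$ with
$$\int\eta>r\int|\nabla\eta|.$$
Testing (3.1) against $\eta$ gives
$$\int\eta=-\int\langle t(\nabla\psi),\nabla\eta\rangle+\alpha\int\psi\operatorname{div}\nabla\eta
\le r\int|\nabla\eta|+\alpha\max|\psi|\int|\operatorname{div}\nabla\eta|.$$
Consequently $\min\psi\le-c/\alpha$, where $c>0$ does not depend on $\alpha$. Define
$$\varphi(x)=\max_{|y|\le R}\{\langle x,y\rangle-\psi(y)\}.\tag{3.2}$$
This function is convex and has Lipschitz constant $R$. The maximum is at least $c/\alpha-R|x|$, whereas on $\partial B_R$ the expression in braces is at most $R|x|$. Choose $\alpha$ so small that, for every $x\in U$, the maximum is attained in $B_R$.

Fix $x\in U$ and a maximizing point $y$. Then $\nabla\psi(y)=x$, and $H=D^2\psi(y)$ is positive semidefinite. Let $E$ be the symmetric part of $Dt(x)$, which is also positive semidefinite. At the point $y$, equation (3.1) reads
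$$\operatorname{tr}(EH)+\alpha\operatorname{tr}H=1.$$
Thus $E^{1/2}HE^{1/2}$ is positive semidefinite with trace at most $1$. It is therefore at most the identity, and so $EHE\le E$.

Given $h$, use the points $y\pm sEh$ in the definition of $\varphi(x\pm sh)$. As $s\to0$ we obtain
$$\begin{aligned}\varphi(x+sh)+\varphi(x-sh)-2\varphi(x)&\ge 2s^2\langle h,Eh\rangle-s^2\langle HEh,Eh\rangle+o(s^2)\\&\ge s^2\langle h,Eh\rangle+o(s^2).\end{aligned}$$
Here $\langle h,Eh\rangle=\tau'(0)$. Since $x\in U$ was arbitrary, the continuous function in (2.1) has a nonnegative lower second symmetric derivative at every point. By Schwarz's criterion it is convex. ∎

**THEOREM 1.** *Let $T$ be a monotone multivalued map in $R^n$, with any domain, whose values have norm at most $r$. Then $T$ extends to a monotone operator on $R^n$ which is dominated by a convex function with Lipschitz constant $nr$.*

*Proof.* Extend the graph of $T$ to a set which is maximal among the monotone subsets of $R^n\times\bar B_r$, and call the extension $T$ again. Its graph is closed and its values are convex. The Debrunner–Flor theorem [5] states that, for any monotone subset of $R^n\times\bar B_r$ and any $x$, some pair $(x,u)$ with $|u|\le r$ can be adjoined without destroying monotonicity. Hence every $T(x)$ is nonempty.

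Let $t(x)$ be the element of least norm in $T(x)$. Then $t$ is a Borel function. Let $t_j$ be its mollification at scale $1/j$, and fix $R>nr$. By Lemma 1, there are convex functions $\varphi_j$ with Lipschitz constant $R$ which dominate $t_j$ on $B_j$. After subtracting constants and passing to a subsequence, we may assume that $\varphi_j\to\varphi$ locally uniformly.

Fix a line $x+sh$, and let $s$ be a point of continuity of $\tau$. All $u\in T(x+sh)$ satisfy $\langle u,h\rangle=\tau(s)$. Since the graph of $T$ is closed and its range is bounded, it follows that
$$\langle t_j(x+sh),h\rangle\to\tau(s).$$
By bounded convergence, (2.1) passes to the limit. Thus $\varphi$ dominates $T$. A second passage to a locally uniform limit, with $R\downarrow nr$, completes the proof. ∎

The next proof builds an extremal example by adding localized plane waves, a familiar device in convex integration [6].

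**THEOREM 2.** *For every $L<n$ there is a smooth monotone map $t:B_1\to R^n$ with $|t|\le1$ which is not dominated on $B_1$ by any convex function with Lipschitz constant $L$.*

*Proof.* Write $B=B_1$, and fix $\beta>0$. Consider the fields $v\in C_c^\infty(B;R^n)$ such that $\operatorname{div}v=0$, $|v|<\beta$, and
$$E=I+\tfrac12(Dv+Dv^{\mathsf T})$$
is everywhere positive definite. For these fields $\operatorname{tr}E=n$, so $\operatorname{tr}E^2\le n^2$. Let $M$ be the supremum of $\int_B\operatorname{tr}E^2$. We claim that
$$M=n^2|B|.\tag{3.3}$$

This is clear for $n=1$. For $n\ge2$, take an admissible $v$, and let $\lambda(x)$ be the second largest eigenvalue of $E(x)$. Consider a small ball in $B$ with center $x^0$, and a smooth cutoff function $0\le\chi\le1$ supported in it. Use orthonormal coordinates in which $E(x^0)$ is diagonal with nonincreasing entries. Add to $v$ the divergence-free field
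$$(\partial_2\zeta,-\partial_1\zeta,0,\dots,0),\qquad \zeta=\tfrac12\lambda(x^0)\,\omega^{-2}\chi(x)\cos\omega(x_1+x_2).$$
As $\omega\to\infty$, this field is $O(1/\omega)$, and the change in $E$ is
$$\tfrac12\lambda(x^0)\,\chi(x)\cos\omega(x_1+x_2)\operatorname{diag}(-1,1,0,\dots,0)+O(1/\omega).$$
If the ball is small enough and $\omega$ is large enough, the new field is admissible. By the Riemann–Lebesgue lemma, the change in $\int\operatorname{tr}E^2$ tends to $\frac14\lambda(x^0)^2\int\chi^2$.

Doing this in finitely many disjoint small balls which nearly fill $B$, we find that
$$M\ge\int_B\operatorname{tr}E^2+\tfrac18\int_B\lambda^2.$$
Along a maximizing sequence, therefore, $\lambda\to0$ in $L^2$. The largest eigenvalue of $E$ lies between $n-(n-1)\lambda$ and $n$, so it tends to $n$ in $L^2$. This proves (3.3).

For admissible $v$, the map $t(x)=(x+v(x))/(1+\beta)$ is monotone on $B$, and $|t|\le1$. Suppose that $\varphi$ dominates $t$ and has Lipschitz constant $L$. Then $D^2\varphi\ge E/(1+\beta)$ as matrix-valued measures. Since $v$ has compact support and zero divergence, integration by parts gives
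$$\sum_{i,j}\int\partial_jv_i\,\partial_{ij}\varphi=0.$$
Hence
$$\frac1{1+\beta}\int_B\operatorname{tr}E^2\le\int_B\operatorname{tr}(E\,D^2\varphi)=\int_B\operatorname{tr}D^2\varphi\le L|\partial B|=nL|B|.$$
If $(1+\beta)L<n$, this is false for some admissible $v$, by (3.3). ∎

Boundedness can be dropped from Theorem 1 if no Lipschitz constant is required.

**COROLLARY 1.** *Every monotone operator on $\Omega$ is dominated by a finite convex function on $\Omega$.*

*Proof.* A monotone operator is locally bounded in the interior of its domain. Take a locally finite cover of $\Omega$ by open balls $U_j$ with closures in $\Omega$, and a subordinate smooth partition of unity $\chi_j$. By Theorem 1, the operator is dominated on $U_j$ by a Lipschitz convex function $\varphi_j$. Along any line with unit direction vector we have, in the sense of distributions,
$$\Big(\sum\chi_j\varphi_j\Big)''=\sum\chi_j\varphi_j''+\sum(2\chi_j'\varphi_j'+\chi_j''\varphi_j)\ge\tau'-m.$$
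Here $m$ is a locally bounded function on $\Omega$ that does not depend on the line.

Let $\rho(x)=|x|^2+1/\operatorname{dist}(x,\partial\Omega)$, omitting the last term if $\Omega=R^n$. Both terms are convex, and $\rho$ has compact sublevel sets. Choose a smooth increasing convex function $\gamma$ such that $2\gamma'(\rho)\ge m$ on $\Omega$. Then $(\gamma\circ\rho)''\ge m$ along every such line. Thus $\sum\chi_j\varphi_j+\gamma\circ\rho$ is convex and dominates the operator. ∎

**COROLLARY 2.** *A locally Lipschitz function $f$ on $\Omega$ is d.c. if and only if $\nabla f=t_1-t_2$ almost everywhere, for some monotone maps $t_1,t_2:\Omega\to R^n$.*

*Proof.* For necessity, take selections of two subdifferentials. For sufficiency, let $\varphi$ dominate $t_2$. On almost every line in a given direction, the derivative of $f+\varphi$ agrees almost everywhere with $\tau_1+(\varphi'-\tau_2)$, and hence with a nondecreasing function. So $f+\varphi$ is convex on these lines, and by continuity on all lines. ∎

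For a multivalued map $T$, let $\Sigma_k(T)$ be the set of $x$ for which the affine hull of $T(x)$ has dimension at least $k$. A *d.c. surface* is, in suitable linear coordinates, the graph of a map with d.c. components.

**COROLLARY 3.** *For every monotone multivalued map $T$ in $R^n$, with any domain, there is a finite convex function $\varphi$ on $R^n$ such that $\Sigma_k(T)\subset\Sigma_k(\partial\varphi)$ for $k=1,\dots,n$. In particular, for $0<k<n$, the set $\Sigma_k(T)$ can be covered by countably many d.c. surfaces of dimension $n-k$.*

*Proof.* For $r=1,2,\dots$, apply Theorem 1 to $T_r(x)=T(x)\cap\bar B_r$, obtaining a function $\varphi_r$ with $\varphi_r(0)=0$. When $s=0$, the right side of (2.2) is the support function of the difference set of the subdifferential. Therefore
$$T_r(x)-T_r(x)\subset\partial\varphi_r(x)-\partial\varphi_r(x).$$
Each point of $\Sigma_k(T)$ thus belongs to some $\Sigma_k(\partial\varphi_r)$, and we may take $\varphi=\sum2^{-r}\varphi_r$. The covering assertion for $\Sigma_k(\partial\varphi)$ is the theorem of Zajíček [20]. ∎

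For a finite saddle-function $K$, the operator $\partial_1K\times(-\partial_2K)$ is monotone [16], and it is single-valued exactly where $K$ is differentiable [15, Theorem 35.8]. The points where $K$ is not differentiable therefore lie on countably many d.c. hypersurfaces.

## 4. Saddle-functions along affine subspaces.

We first express the existence of a saddle-function with given values on the diagonal by a two-point inequality. The function $F$ in the proof is analogous to Fitzpatrick's function [8].

**LEMMA 2.** *For a function $f:\Omega\to R$, the following conditions are equivalent.*

(i) *There is a finite saddle-function $K$ on $\Omega\times\Omega$ with $K(x,x)=f(x)$.*

(ii) *There are maps $a,b:\Omega\to R^n$ such that*
$$f(y)-f(x)\le\langle a(y)+b(x),\,y-x\rangle\quad\text{for all }x,y\in\Omega.\tag{4.1}$$

(iii) *There is a closed convex function $F$ on $R^{2n}$ such that $\inf_v\{F(x,v)-\langle y,v\rangle\}$ is finite on $\Omega\times\Omega$ and equals $f(x)$ when $y=x$.*

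*Proof.* Assume (i). Let $a(x)$ be a subgradient of $K(\cdot,x)$ at $x$, and let $b(x)$ be a supergradient of $K(x,\cdot)$ at $x$. Then
$$f(y)+\langle a(y),x-y\rangle\le K(x,y)\le f(x)+\langle b(x),y-x\rangle,\tag{4.2}$$
which gives (4.1).

Assume (ii), and define
$$F(x,v)=\sup_{y\in\Omega}\{f(y)+\langle a(y),x-y\rangle+\langle v,y\rangle\}.$$
This is a closed convex function. Let $K(x,y)$ be the infimum in (iii). The first inequality in (4.2) follows from the definition of $F$. By (4.1),
$$F(x,-b(x))\le f(x)-\langle b(x),x\rangle,$$
and this gives the second inequality in (4.2). Hence (iii) holds.

Finally, (iii) implies (i), since the infimum in (iii) is a saddle-function by Lemma 2 of [14]. ∎

Put $w=a+b$ and $t=a-b$. By interchanging $x$ and $y$, we see that (4.1) is equivalent to
$$\big|f(y)-f(x)-\tfrac12\langle w(x)+w(y),y-x\rangle\big|\le\tfrac12\langle t(y)-t(x),y-x\rangle.\tag{4.3}$$
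In particular $t$ is monotone (compare [13]). When $w=\nabla f$, the left side is the error in the trapezoidal rule. The next lemma estimates this error by third differences.

**LEMMA 3.** *There is an absolute constant $c_0$ with the following property. Let $g$ be smooth on $[0,1]$, and let $\mu$ be a finite nonnegative measure on $(0,1)$ such that*
$$|\Delta_s^3g(\sigma)|\le3s\,\mu((\sigma,\sigma+3s))\quad\text{for }0\le\sigma<\sigma+3s\le1.$$
*Let $P$ be the polynomial of degree at most two agreeing with $g$ at $\frac14,\frac12,\frac34$. Then*
$$|g(i)-P(i)|+|g'(i)-P'(i)|\le c_0\,\mu((0,1))\qquad(i=0,1),\tag{4.4}$$
*and consequently*
$$|g(1)-g(0)-\tfrac12(g'(0)+g'(1))|\le2c_0\,\mu((0,1)).\tag{4.5}$$

*Proof.* Let $P_s$ be the polynomial of degree at most two interpolating $g$ at $s,2s,3s$, so that $P=P_{1/4}$. Suppose $s\le\frac18$. The function $g-P_s$ vanishes at $s,2s,3s$. Its third differences with step $s$ at these three points have absolute value at most $3s\mu((s,6s))$. Hence its values at $4s$ and $6s$ have absolute value at most $30s\mu((s,6s))$.

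Now $P_{2s}-P_s$ agrees with $g-P_s$ at $2s,4s,6s$. By Lagrange interpolation,
$$|(P_{2s}-P_s)(0)|+|(P_{2s}-P_s)'(0)|\le C\mu((s,6s)),$$
where $C$ is absolute. Sum this over $s=2^{-k}$, $k\ge3$. No point belongs to more than three of the intervals $(s,6s)$. Also $P_s(0)\to g(0)$ and $P_s'(0)\to g'(0)$ as $s\to0$.

This proves (4.4) for $i=0$, and reflection gives the case $i=1$. Inequality (4.5) follows because its left side vanishes when $g$ is replaced by $P$. ∎

**THEOREM 3.** *For a function $f:\Omega\to R$, the following conditions are equivalent.*

(a) *$f=K\circ A$, where $K$ is a finite saddle-function on a product $U\times W$ of open convex sets of any finite dimensions, and $A$ is an affine map with $A(\Omega)\subset U\times W$.*

(b) *$f(x)=K(x,x)$ for a finite saddle-function $K$ on $\Omega\times\Omega$.*

(c) *$f(x)=\inf_v\{F(x,v)-\langle x,v\rangle\}$ for a closed convex function $F$ on $R^{2n}$ such that $\inf_v\{F(x,v)-\langle y,v\rangle\}$ is finite on $\Omega\times\Omega$.*

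(d) *$f$ is continuous, and its third differences are controlled by a finite convex function on $\Omega$.*

*Proof.* If (a) holds with $A=(A_1,A_2)$, then $K(A_1x,A_2y)$ is a saddle-function of the kind required in (b). Clearly (b) implies (a). Lemma 2 shows that (b) and (c) are equivalent.

Assume (b). Then $f$ is continuous and (4.3) holds. Let $x_i=x+ih$ for $0\le i\le3$, and put
$$e_{ij}=f(x_j)-f(x_i)-\tfrac12(j-i)\langle w(x_i)+w(x_j),h\rangle.$$
In the following combination the terms involving $w$ cancel:
$$e_{01}-e_{12}+e_{23}-\tfrac13e_{03}=\tfrac23\Delta_h^3f(x).$$
Applying (4.3) to the four terms, we get
$$|\Delta_h^3f(x)|\le\tfrac12\langle t(x_3)-t(x_0),x_3-x_0\rangle.\tag{4.6}$$

By Corollary 1, some convex function $\varphi$ dominates $t$. Apply (4.6) to a segment lying strictly inside $[x,x+3h]$. By (2.2) and (2.3), the right side is then at most $V_\varphi(x,x+3h)$. Letting the smaller segment increase to $[x,x+3h]$, we obtain (2.4) with $k=3$. This proves (d).

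Now assume (d), with control function $\varphi$. Let $f_j$ and $\varphi_j$ be the mollifications of $f$ and $\varphi$ at scale $1/j$. They are defined on open convex sets $\Omega_j$ increasing to $\Omega$, and $\varphi_j$ controls the third differences of $f_j$. By (2.3), Lemma 3 applies to $g(s)=f_j(x+s(y-x))$, with $\mu((0,1))=V_{\varphi_j}(x,y)$. Inequality (4.5) shows that $f_j$ satisfies (4.1) on $\Omega_j$ with
$$a_j=\tfrac12\nabla f_j+2c_0\nabla\varphi_j,\qquad b_j=\tfrac12\nabla f_j-2c_0\nabla\varphi_j.$$

Near any fixed $x\in\Omega$, the functions $f_j$ and $\nabla\varphi_j$ are bounded uniformly for large $j$. Applying (4.4) to segments of a fixed small length issuing from $x$, we see that $\nabla f_j(x)$ is bounded too. We can therefore define $a(x)$ and $b(x)$ as the limits of $a_j(x)$ and $b_j(x)$ along one fixed free ultrafilter. These limits satisfy (4.1), and (b) follows from Lemma 2. ∎

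Taking $A$ to be the identity in (a), we find that the third differences of a finite saddle-function, in all directions, are controlled by a single convex function. The same is not true of its second differences.

**COROLLARY 4.** *There is a finite saddle-function $K$ on $R\times R$ such that $s\mapsto K(s,s)$ is continuously differentiable and nowhere twice differentiable. This $K$ is not d.c. in a neighborhood of any point of the diagonal.*

*Proof.* Let $f(s)=\sum_{k\ge0}4^{-k}\cos2^ks$. Then
$$|\Delta_h^3f(s)|\le\sum_k4^{-k}\min\{8,\,8^k|h|^3\}\le Ch^2.$$
So a multiple of $s^2$ controls the third differences of $f$, and Theorem 3 supplies $K$.

The derivative $f'(s)=-\sum2^{-k}\sin2^ks$ is continuous, and it is nowhere differentiable by Hardy's theorem [10]. It therefore has bounded variation on no interval. Hence $f$ is d.c. on no interval. ∎

## 5. Approximation theorems.

We now measure how far a saddle-function can be from the d.c. functions. It is enough to consider Lipschitz saddle-functions on the whole space. Indeed, if $K$ has Lipschitz constant $L$ on a product $U\times W$ of compact convex sets, then
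$$\min_{x'\in U}\max_{y'\in W}\{K(x',y')+L|x-x'|-L|y-y'|\}\tag{5.1}$$
is a Lipschitz saddle-function of $(x,y)$ which agrees with $K$ on $U\times W$.

Write $\delta_wg(z)=g(z+w)+g(z-w)-2g(z)$. The following lemma uses the logarithmic Laplace transform to carry the curvature of a convex function down to smaller scales.

**LEMMA 4.** *Let $\varphi$ be a convex function on $R^N$ with Lipschitz constant $L$, whose conjugate $\varphi^*$ is finite on some nonempty open set. For every $\theta>0$ there is a convex function $\varphi_\theta$ with Lipschitz constant $L$ such that, for all $z$ and $w$,*
$$\delta_w\varphi(z)\ge\theta\quad\text{implies}\quad\delta_{sw}\varphi_\theta(z)\ge c_N\,\theta s^2\ \text{ for }0\le s\le1.\tag{5.2}$$
*Here $c_N>0$ depends only on $N$.*

*Proof.* Define
$$\varphi_\theta(z)=\theta\log\int\exp\big((\langle z,y\rangle-\varphi^*(y))/\theta\big)\,dy.$$
The function $\varphi^*$ is bounded below and is $+\infty$ outside $\bar B_L$. So $\varphi_\theta$ is finite and convex, with Lipschitz constant $L$.

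Fix $z$ and $w$ with $\delta_w\varphi(z)\ge\theta$, and choose $y_0\in\partial\varphi(z)$. The convex function
$$Q(y)=(\varphi^*(y)+\varphi(z)-\langle z,y\rangle)/\theta$$
is nonnegative and vanishes at $y_0$. The set $S=\{Q\le1\}$ is a convex body, and
$$\{Q\le\lambda\}\subset y_0+\lambda(S-y_0)\qquad(\lambda\ge1).$$
Hence $\int e^{-Q}\le(1+N!)|S|$. Let $Y$ be a random vector with density proportional to $e^{-Q}$. On $S$, this density is at least $1/(e(1+N!)|S|)$.

Let $\ell$ be the oscillation of $\langle w,\cdot\rangle$ on $S$. We claim that $\ell\ge\theta/2$. Changing the sign of $w$ if necessary, we may assume that
$$\varphi(z+w)-\varphi(z)-\langle w,y_0\rangle\ge\theta/2.$$
For $y_1\in\partial\varphi(z+w)$, we have $\theta Q(y_1)=\langle w,y_1\rangle-\varphi(z+w)+\varphi(z)$. Therefore
$$\langle w,y_1-y_0\rangle\ge\theta/2+\theta Q(y_1).$$
Since $y_0+(y_1-y_0)/\max\{1,Q(y_1)\}$ belongs to $S$, the claim follows.

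For any number $m$, some $y_2\in S$ satisfies $|\langle w,y_2\rangle-m|\ge\ell/2$. Then $|\langle w,y\rangle-m|\ge\ell/4$ throughout $y_2+\frac14(S-y_2)$, which is a subset of $S$ of volume $4^{-N}|S|$. It follows that $X=\langle w,Y\rangle/\theta$ has variance at least some $c\in(0,1)$ depending only on $N$.

Let $X'$ be an independent copy of $X$. Then
$$\delta_{sw}\varphi_\theta(z)=\theta\log\big(\mathbf Ee^{sX}\,\mathbf Ee^{-sX}\big)=\theta\log\mathbf E\cosh s(X-X')\ge\theta\log(1+cs^2).$$
This proves (5.2) with $c_N=c/2$. ∎

**THEOREM 4.** *Let $K$ be a saddle-function on $R^m\times R^n$ with Lipschitz constant $1$, and put $N=m+n$. For $0<\varepsilon\le\frac12$, there are convex functions $g_1,g_2$ on the unit ball of $R^N$, with Lipschitz constants at most $C_N\log(1/\varepsilon)$, such that*
$$|K-(g_1-g_2)|\le\varepsilon$$
*on that ball. The constant $C_N$ depends only on $N$.*

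*Proof.* The function $K$ is the diagonal restriction of the saddle-function
$$((x,y),(x',y'))\mapsto K(x,y').$$
The corresponding maps $a$ and $b$ in Lemma 2 have norm at most $1$, so $|t|\le2$. Using Theorem 1 in place of Corollary 1 after (4.6), we obtain a convex function on $R^N$, with Lipschitz constant $2N$, which controls the third differences of $K$. Add $|z|$ to it and call the result $\varphi$. Then $\varphi$ still controls these differences, and it satisfies the hypotheses of Lemma 4 with $L=2N+1$.

For any $z$ and $w$, the quantity $\delta_{2w}K(z)-4\delta_wK(z)$ is the difference of two third differences, both taken within $[z-2w,z+2w]$. Let $\mu$ be the second derivative of $s\mapsto\varphi(z+sw)$. By (2.3),
$$|\delta_{2w}K(z)-4\delta_wK(z)|\le6\mu((-2,2))\le3\delta_{4w}\varphi(z).\tag{5.3}$$

Suppose $0<|w|\le2$. Put $w_j=2^jw$, and let $J\ge0$ be the least integer with $|w_J|\ge2$. The Lipschitz condition gives
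$$4^{-J}|\delta_{w_J}K(z)|\le 2|w|^2/|w_J|\le|w|^2.$$
Summing (5.3) over the intermediate scales, we obtain
$$|\delta_wK(z)|\le|w|^2+\sum_{j<J}4^{-j}\omega_j,\qquad\text{where }\omega_j=\delta_{4w_j}\varphi(z).\tag{5.4}$$
Here $\omega_j\le16L$ for $j<J$, and $\omega_{j+1}\ge2\omega_j$ by convexity.

The terms with $\omega_j<\varepsilon$ contribute at most $2\varepsilon$ to (5.4). Let $\Theta$ be the set of numbers $2^i\varepsilon\le16L$ with $i=0,1,\dots$. For each remaining $j$, choose $\theta\in\Theta$ with $\theta\le\omega_j<2\theta$. Different indices $j$ give different numbers $\theta$. Lemma 4, applied to the vector $4w_j$ with $s=2^{-j-2}$, yields
$$4^{-j}\omega_j\le(32/c_N)\,\delta_w\varphi_\theta(z).$$

Accordingly, define
$$g_2(z)=\tfrac12|z|^2+\frac{32}{c_N}\sum_{\theta\in\Theta}\varphi_\theta(z),\qquad G=K+g_2.$$
These functions do not depend on the choices of $z$ and $w$ above. Their Lipschitz constants on $B_2$ are at most a constant depending on $N$ times $\log(1/\varepsilon)$. We have proved that
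$$\delta_wG(z)\ge-2\varepsilon\quad\text{for all } z\text{ and all }|w|\le2.\tag{5.5}$$

It remains to approximate $G$ by a convex function, as in Hyers and Ulam [12]. On a segment in $B_2$, let $M$ be the greatest excess of $G$ over its chord. Apply (5.5) at a point where this excess is attained, with $w$ reaching the nearer endpoint. This gives $M\le M/2+\varepsilon$, so $M\le2\varepsilon$. By induction, Jensen's inequality holds for $G$ at $N+1$ points with an error of at most $2N\varepsilon$.

By Carathéodory's theorem, the convex envelope $g_1$ of $G$ on $B_2$ therefore satisfies
$$G-2N\varepsilon\le g_1\le G.$$
The Lipschitz constant of $g_1$ on $B_1$ is at most its oscillation on $B_2$, which is of order $\log(1/\varepsilon)$. Replacing $\varepsilon$ by $\varepsilon/(2N)$ finishes the proof. ∎

For a function that is merely Lipschitz, constants of order $1/\varepsilon$ can be necessary, as a sawtooth of height $4\varepsilon$ shows. Our last theorem says that, for saddle-functions, the logarithm is necessary already when $m=n=1$. By adding inactive variables, it is necessary for all $m,n\ge1$.

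**THEOREM 5.** *There are a saddle-function $K$ on $R\times R$ with Lipschitz constant $1$ and a number $c>0$ with the following property. If $\varepsilon>0$ is sufficiently small, and $g_1,g_2$ are convex functions with $|K-(g_1-g_2)|\le\varepsilon$ on the unit disc, then one of them has Lipschitz constant at least $c\log(1/\varepsilon)$ there.*

*Proof.* Let $\mathcal I_k$ be the family of $2^k$ closed intervals of length $3^{-k}$ in the construction of the middle-thirds Cantor set. Let $\mu$ be the Cantor measure. Put
$$Z(s)=\tfrac12\big[s_+^2-3(s-\tfrac13)_+^2+3(s-\tfrac23)_+^2-(s-1)_+^2\big].$$
This function vanishes outside $(0,1)$, and its second derivative is $1,-2,1$ on the three thirds of that interval. For $I\in\mathcal I_k$ with left endpoint $a_I$, put $Z_I(s)=6^{-k}Z(3^k(s-a_I))$. Define the continuous function
$$f=\sum_{k\ge0}(-1)^k\sum_{I\in\mathcal I_k}Z_I.$$

We first show that, for every interval $J=(s,s+3h)$ with $h>0$,
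$$|\Delta_h^3f(s)|\le C|J|\,\mu(J).\tag{5.6}$$
The third difference $\Delta_h^3$ of $(\cdot-u)_+^2$ at $s$ vanishes for $u\notin J$. For $u\in J$, its absolute value is at most $8\operatorname{dist}(u,\partial J)^2$. (When $u$ is nearer the left endpoint, subtract $(\cdot-u)^2$ to see this.) All the knots of the functions $Z_I$ belong to the Cantor set. Thus (5.6) is trivial if $J$ misses that set.

Otherwise, let $d>0$ be the largest distance from a Cantor point in $J$ to $\partial J$. At most four members of each $\mathcal I_k$ contribute to $\Delta_h^3f(s)$. Hence
$$|\Delta_h^3f(s)|\le C\sum_k\min\{6^{-k},(3/2)^kd^2\}\le C'6^{-l},$$
where $l\ge0$ is the least integer with $3^{-l}<d$. The interval $J$ contains a member of $\mathcal I_l$, so $|J|\mu(J)\ge6^{-l}$. This proves (5.6).

By (2.3), a convex function with second derivative $C\mu$ controls the third differences of $f$. Theorem 3 and (5.1) now give a Lipschitz saddle-function whose diagonal values on $[0,1]$ are those of $f$. Rescale its arguments so that this diagonal segment lies in the unit disc, and rescale its values so that its Lipschitz constant is $1$. Call the result $K$. It suffices to prove the lower bound for approximations of $f$ on $[0,1]$.

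Suppose, then, that $|f-(g_1-g_2)|\le\varepsilon$ on $[0,1]$, where $g_1$ and $g_2$ are convex with Lipschitz constant $L$. The measure $\nu=(g_1+g_2)''$ on $(0,1)$ has mass at most $4L$.

Let $J$ be the open middle third of a member of $\mathcal I_k$, with midpoint $z$ and half-length $w=3^{-k}/6$. On $J$ the function $f$ is quadratic, with
$$f''=\sum_{j<k}(-\tfrac32)^j-2(-\tfrac32)^k=\tfrac25-\tfrac{12}5(-\tfrac32)^k.$$
Thus $|f''|\ge2(3/2)^k$ on $J$, and $|\delta_wf(z)|\ge6^{-k}/18$. If $\varepsilon\le6^{-k}/144$, it follows that
$$w\,\nu(J)\ge\delta_w(g_1+g_2)(z)\ge|\delta_wf(z)|-4\varepsilon\ge6^{-k}/36.$$
Hence $\nu(J)\ge2^{-k}/6$.

There are $2^k$ such intervals for each $k$, and all of them, for all $k$, are disjoint. Every $k$ with $6^k\le1/(144\varepsilon)$ therefore contributes at least $\frac16$ to the mass of $\nu$. We conclude that
$$L\ge\frac1{24}\log_6\frac1{144\varepsilon},$$
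as required. ∎
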